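# Landau classification of residual instabilities in representation learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collapsed latent coordinate of a Gaussian variational autoencoder becomes linearly unstable when the decoder variance falls below the top eigenvalue of a conditional residual operator. This quadratic criterion does not say what happens at the threshold. Here we determine all local minima near a nondegenerate marginal state, for bounded data, unrestricted decoders, and any numbers of active and collapsed coordinates. The posterior width carries a cubic invariant. When it is nonzero, no branch of local minima with an additional active coordinate reaches the marginal state, so collapse there cannot be continuous. When it vanishes, two explicit quartic invariants decide whether the transition is continuous, and a continuous transition involves exactly one coordinate. For centrally symmetric data, complete collapse is reached continuously through the posterior mean if the leading principal component has excess kurtosis below $3/2$. It is reached through the posterior width alone between $3/2$ and $2$, and discontinuously above $2$. For almost every sampled training set it is reached discontinuously.

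---

*Introduction*—A model that is pushed toward stronger compression gives up its latent degrees of freedom in stages. In clustering and in the information bottleneck these stages are phase transitions, located by the softening of a fluctuation mode [1,2]. A soft mode only marks the end of linear stability. Terms beyond quadratic order decide whether a new stable state grows out of the old one or the system has to jump.

In variational autoencoders (VAEs) [3], the loss of a degree of freedom is called posterior collapse. Its thresholds are the principal variances in linear models [4], and the largest principal variance controls the linear stability of complete collapse in nonlinear ones [5]. Li [6] extended this criterion to partially collapsed states, replacing the covariance by a conditional residual operator. Doutsas and Figliuzzi [7] treated general latent families and likelihoods at complete collapse with affine decoders, and proved local minimality above the threshold. These criteria are of second order and leave the marginal case undecided. In particular, the cascade picture of Ref. [6] assumes that each active branch meets the next collapsed background continuously. The character of the bifurcation and the number of coordinates involved are left open there.

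Higher orders have been studied in special or related models. Kalinin [8] derived a Landau form for a VAE with two equally frequent prototypes, and computed a metastable interval for unequal frequencies. Parker, Dimitrov and Gedeon [9] classified bifurcations of annealed soft clustering by Lyapunov–Schmidt reduction, the method we also use. Skewness is known to produce first-order transitions in low-rank estimation [10]. For a general partially collapsed VAE, two questions remain: *When does a branch of local minima reach the spectral threshold, and which fields does it activate?*

Here we answer both in terms of three explicit invariants of the marginal state. The mean and the width of every collapsed coordinate soften simultaneously, but only the mean is protected by a reflection symmetry. The width therefore supplies a cubic term, and it competes with the mean at quartic order when that term vanishes. An exact zero mode of states with vanishing posterior mean lets us turn this expansion into a complete list of nearby local minima.

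*Reduced free energy*—Let the data $x\in\mathbb R^N$ have law $p$, with average $\langle\cdot\rangle$ and $L^2(p)$ inner product $\langle\cdot,\cdot\rangle$. The prior is standard Gaussian and the encoder is $q(z|x)=\prod_{j=1}^n\mathcal N(z_j;\mu_j(x),\sigma_j^2(x))$. The decoder has mean $f(z)$ and variance $s$, written $\sigma'^2$ in Ref. [6]. Up to a constant, the negative evidence lower bound is

$$
\mathcal F=\frac1{2s}\mathbb E\|x-f(z)\|^2+\frac12\sum_j\big\langle\mu_j^2+\sigma_j^2-1-\ln\sigma_j^2\big\rangle, \tag{1}
$$

where $\mathbb E$ refers to the joint law $p(dx)q(z|x)$. We parameterize the encoder by $\theta_j=(\mu_j,u_j)$, with $u_j=\mu_j^2+\sigma_j^2-1$. Coordinate $j$ is *collapsed* if $\theta_j=0$ and *active* otherwise.

The optimal decoder is $f_\theta(z)=\mathbb E[x|z]$, and we set $\mathcal G(\theta)=\mathcal F(f_\theta,\theta)$. Except in Proposition 1, the data are bounded and $\theta$ ranges over the open set $\mathcal U\subset L^\infty(p)$ on which all $\sigma_j^2$ are bounded away from zero. This includes every encoder on a finite training set. Local minima refer to the supremum norm. Since $\mathcal F=\mathcal G+\mathbb E\|f-f_\theta\|^2/2s$, they correspond exactly to local minima of $\mathcal F$, with the decoder measured in $L^2$ of the prior.

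Consider a stationary background $\bar\theta$ at variance $s_0$, with active set $A$ and collapsed set $C\ne\varnothing$. With the residual $r=x-\mathbb E[x|z_A]$, define

$$
Rh=\mathbb E[r\,h(x)\,|\,z_A],\qquad Ph=\mathbb E[h(x)\,|\,z_A],\qquad \mathcal C=R^\dagger R,\qquad \Lambda_*=\|\mathcal C\|. \tag{2}
$$

Adjoints are taken between $L^2(p)$ and $L^2$ of the marginal of $z_A$. The main theorem of Ref. [6] states that the Hessian in the collapsed sector is nonnegative if and only if $s_0\ge\Lambda_*$.

We call the background *marginal* if $s_0=\Lambda_*$. We then take a normalized top eigenfunction $\psi$ of $\mathcal C$ and its decoder partner $\chi=R\psi/\sqrt{s_0}$, so that $\mathbb E\|\chi\|^2=1$ and $R^\dagger\chi=\sqrt{s_0}\,\psi$.

*Cubic invariant*—The first correction to the spectral criterion is governed by

$$
\gamma=\langle\psi^3\rangle-3\,\mathbb E\big[\|\chi(z_A)\|^2\,\psi(x)\big]. \tag{3}
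$$

Its effect can be seen directly, without bounded data or a simple eigenvalue.

**Proposition 1.** *Let the data have finite variance, and let a marginal background have a top eigenfunction with $\langle|\psi|^3\rangle<\infty$, $\mathbb E\|\chi\|^3<\infty$ and $\gamma\ne0$. Then it is not a local minimum of $\mathcal F$.*

*Proof.* Fix $c\in C$ and $0<\epsilon<1/2$, and put $v=t\psi\,\mathbf 1_{|t\psi|\le\epsilon}$. Set $\sigma_c^2=1+v$ and add $\frac t2\sqrt{s_0}\,\chi(z_A)(z_c^2-1)$ to the decoder. Under the new encoder, $z_c^2-1$ has mean $v$ and mean square $2+4v+3v^2$. The free energy therefore changes by exactly

$$
\tfrac12\big\langle v-\ln(1+v)-t\psi v\big\rangle+\tfrac{t^2}8\,\mathbb E\big[\|\chi\|^2(2+4v+3v^2)\big].
$$

The quadratic terms combine to $\langle(v-t\psi)^2\rangle/4$. By dominated convergence, this quantity, $\langle v^4\rangle$ and $t^2\mathbb E[\|\chi\|^2v^2]$ are all $o(t^3)$. The change is thus $-\gamma t^3/6+o(t^3)$, which is negative for one sign of $t$. ∎

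*Landau classification*—Let the background be marginal, with $\Lambda_*$ a simple eigenvalue. Write $\mathcal K$ for the Hessian of $\mathcal G$ and $\mathcal K_A$ for its active block. By $\mathcal K_A\succ0$ we mean a positive lower bound on $L^2(p)$, which is vacuous for $A=\varnothing$. In that case the background continues uniquely to nearby $s$, and we define its margin $\delta(s)=1-\Lambda_*(s)/s$.

Put $M=I-\mathcal C/s_0$ and

$$
\zeta=\psi^2-P^\dagger\|\chi\|^2-\frac2{\sqrt{s_0}}R^\dagger(\chi\,P\psi). \tag{4}
$$

Since $\langle\zeta,\psi\rangle=\gamma$, the equation $My=\zeta$ has a unique solution $y\perp\psi$ when $\gamma=0$. We then define

$$
k=\langle\psi^4\rangle-6\,\mathbb E\big[\|\chi\|^2(P\psi)^2\big],\qquad m=\langle\zeta,y\rangle,\qquad \Delta=\langle\psi^2-y,M(\psi^2-y)\rangle,
$$

$$
g=\frac{k-m}4-\frac{\langle\nabla\Lambda_*,\mathcal K_A^{-1}\nabla\Lambda_*\rangle}{8s_0^2},\qquad
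\omega=k-\frac32m+\frac34\Delta,\qquad g_*=g+\min(\omega,0). \tag{5}
$$

The gradient is taken with respect to $\theta_A$, and the term containing it is the response of the surviving representation. Below, "nearby" means in a sufficiently small fixed neighborhood of $(\bar\theta,s_0)$.

**Theorem 2.** *Let the data be bounded, and let $\bar\theta$ be stationary at $s_0$ with $C\neq\varnothing$.*

*(a) If $s_0<\Lambda_*$, then $\bar\theta$ is not a local minimum. If $s_0>\Lambda_*$, all coordinates of $C$ are collapsed at every nearby stationary point, and $\bar\theta$ is a strict local minimum provided $\mathcal K_A\succ0$.*

*(b) Let $s_0=\Lambda_*$ be simple and $\gamma\ne0$. Then $\bar\theta$ is not a local minimum, and no nearby local minimum has an active coordinate in $C$.*

*(c) Let $s_0=\Lambda_*$ be simple and $\gamma=0$. Assume $\mathcal K_A\succ0$, $\delta'(s_0)\ne0$ and $\omega\ne0$. If $g_*<0$, the conclusions of (b) hold. If $g_*>0$, the continued background is the only nearby local minimum for $\delta\ge0$. For $\delta<0$ there are exactly $2|C|$ nearby local minima, two for each $c\in C$, and in these $c$ is the only active coordinate of $C$. With $\varepsilon^2=|\delta|/4g_*$, they satisfy*

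$$
\begin{aligned}
\omega>0:&\qquad \mu_c=\pm\varepsilon\psi+O(\varepsilon^2),&&\sigma_c^2=1+O(\varepsilon^2),\\
\omega<0:&\qquad \mu_c\equiv0,&&\sigma_c^2=1\pm\sqrt2\,\varepsilon\psi+O(\varepsilon^2).
\end{aligned} \tag{6}
$$

*Their free energy lies below that of the background by $\delta^2/16g_*+O(|\delta|^{5/2})$.*

Part (a) is the nonlinear form of the criterion of Ref. [6]. For $A=\varnothing$ and affine decoders, the corresponding statements on local minimality are in Ref. [7]. Parts (b) and (c) are the main results. They show that a nondegenerate marginal state is reached continuously by local minima with an additional active coordinate if and only if $\gamma=0$ and $g_*>0$. Part (b) needs no assumption on $\mathcal K_A$.

In the discontinuous cases some other state has strictly lower free energy at $s_0$. By continuity, the background then fails to be a global minimum on a whole interval around the spectral threshold.

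The proofs are in the Supplemental Material. Let $a_c=\langle\psi,\mu_c\rangle$ and $b_c=\langle\psi,u_c\rangle$ be the soft amplitudes, and put $w_c=a_c^2+b_c^2/2$ and $w=\sum_cw_c$. Eliminating all other fields gives the Landau form

$$
\frac\delta2\,w-\frac\gamma6\sum_c(3a_c^2b_c+b_c^3)+Q+\cdots, \tag{7}
$$

where, for $\gamma=0$,

$$
Q=g\,w^2+\frac\Delta4\Big(w^2-\sum_cw_c^2\Big)+\omega\sum_c(w_c^2-a_c^4). \tag{8}
$$

We show that $\Delta\ge1$ for every background. Sharing the soft mode between coordinates is therefore always penalized, and the sign of $\omega$ selects the channel.

The polynomial alone does not prove the theorem. For $\gamma\ne0$ and $\delta<0$, the cubic truncation for one coordinate has a critical point at $a=0$, $b=\delta/\gamma$, stable along $b$ and flat along $a$. This flatness persists to all orders: at any stationary point with $\mu_c\equiv0$, the fluctuation $\delta\mu_c\propto\sigma_c^2-1$ has exactly zero mass. That identity excludes this candidate in (b), and it keeps the mean exactly zero in the second line of Eq. (6).

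*Order of the cascade*—At complete collapse the invariants are moments of the data. Let $\lambda_1>\lambda_2\ge\cdots$ be the positive covariance eigenvalues, $\psi_\beta$ the standardized principal components, and $\psi=\psi_1$. Put $\kappa=\langle\psi^4\rangle-3$, $\varrho_\beta=\lambda_\beta/\lambda_1$ and $c_\beta=\langle\psi^2\psi_\beta\rangle$.

**Corollary 3.** *For $A=\varnothing$, the invariant $\gamma$ is the skewness $\langle\psi^3\rangle$. When it vanishes,*

$$
g=\frac14-\frac14\sum_{\beta\ge2}\frac{\varrho_\beta c_\beta^2}{1-\varrho_\beta},\qquad
\omega=\frac34-\frac\kappa2-\frac34\sum_{\beta\ge2}\frac{\varrho_\beta(2-\varrho_\beta)c_\beta^2}{1-\varrho_\beta}. \tag{9}
$$

*For a training set of at least three independent samples from a density, $\lambda_1$ is almost surely simple and $\gamma\neq0$, so Theorem 2(b) applies.*

For centrally symmetric data all third moments vanish, and the outcome at $s=\lambda_1$ depends only on $\kappa$:

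| Excess kurtosis | $g_*$ | Transition |
|---|---|---|
| $\kappa<3/2$ | $1/4$ | continuous, through one posterior mean |
| $3/2<\kappa<2$ | $1-\kappa/2$ | continuous, through one posterior width |
| $\kappa>2$ | $1-\kappa/2<0$ | discontinuous |

The value $1/4$ agrees with the two-prototype calculation of Ref. [8]. All three rows occur for data with values $0,\pm1$. If the nonzero values have total probability $\pi$, the boundaries are $\pi=2/9$ and $\pi=1/5$. The same table governs an intermediate step at which an independent scalar factor of zero skewness enters, provided $\mathcal K_A\succ0$ (Supplemental Material).

The states in the middle row escape common diagnostics. Their posterior mean vanishes, so the active-unit statistic of Ref. [11] is zero. Stationarity under rescaling of $z_c$ gives $\langle\mu_c^2+\sigma_c^2\rangle=1$ (see Ref. [8]), so their average posterior variance also equals the prior value. The coordinate nevertheless carries information.

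Continuity is fragile at intermediate steps as well.

**Proposition 4.** *Let the data have finite support, and let the background be marginal with simple $\Lambda_*$, $\mathcal K_A\succ0$ and $\delta'(s_0)\ne0$. Suppose that at some data point $x_0$ the $2|A|+1$ vectors $\partial_{\theta_A}\!\int q f\,dz$ (at fixed $f$) and $\int q\chi\,dz$ are linearly independent. Then $x_0$ can be split into two arbitrarily close points so that the new data have a nearby marginal state with simple $\Lambda_*$ and $\gamma\ne0$.*

A weak asymmetry shifts the threshold by a computable amount.

**Proposition 5.** *Assume Theorem 2(c) applies with $g_*>0$. Replace $p$ by $(1+h)p$, with $\langle h\rangle=0$ and $\|h\|_\infty$ small, and let $\gamma_h\neq0$ be the invariant of the continued marginal state. Put*

$$
\delta_*=\frac{\gamma_h^2}{36}\max_{0\le\alpha\le1}\frac{\alpha(3-\alpha)^2}{g+\omega\,\alpha(2-\alpha)}. \tag{10}
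$$

*There is a fixed neighborhood of $(\bar\theta,s_0)$ with the following property. For each $\epsilon>0$ and all sufficiently small $h$, the continued background minimizes $\mathcal G$ there if $\delta\ge(1+\epsilon)\delta_*$, and does not if $\delta\le(1-\epsilon)\delta_*$.*

For Gaussian-like moments, $g=1/4$ and $\omega=3/4$, this gives $\delta_*=\gamma_h^2/9$.

*Discussion and conclusions*—The residual spectrum locates a possible transition, and the invariants $\gamma$, $g$ and $\omega$ determine its type. At a nondegenerate continuous step, the loss of exactly one coordinate is now a theorem. Continuity itself requires $\gamma=0$, which is enforced, for example, by a symmetry of the background that reverses $\psi$.

This is compatible with the smooth curves reported in Ref. [6], whose data were sampled from a symmetric, nearly Gaussian mixture. A typical sample skewness for $256000$ points gives $\delta_*\approx3\times10^{-6}$, far below the continuation step $10^{-3}$ used there. This figure is only an estimate, since that population is unbounded.

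The classification does not cover a multiple top eigenvalue, the boundaries $\omega=0$ and $g_*=0$, or the constraints of a finite network. It does not identify the state reached after a large jump. Almost sure discontinuity is proved only for the last step of the cascade, while for earlier steps we have the weaker Proposition 4.

**References**

[1] K. Rose, E. Gurewitz, and G. C. Fox, Phys. Rev. Lett. **65**, 945 (1990).

[2] T. Wu and I. Fischer, *Phase transitions for the information bottleneck in representation learning*, arXiv:2001.01878.

[3] D. P. Kingma and M. Welling, *Auto-encoding variational Bayes*, arXiv:1312.6114.

[4] J. Lucas, G. Tucker, R. Grosse, and M. Norouzi, *Don't blame the ELBO!*, arXiv:1911.02469.

[5] Z. Li, F. Zhang, Z. Zhang, and Y. Chen, *Posterior collapse as a phase transition in variational autoencoders*, arXiv:2510.01621.

[6] Z. Li, *Residual spectral instabilities in representation learning*, arXiv:2610.11257.

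[7] D. Doutsas and B. Figliuzzi, *Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse*, arXiv:2612.25602.

[8] S. V. Kalinin, *The structure of variational autoencoder latent spaces and its consequences for representation and optimization*, arXiv:2611.19972.

[9] A. E. Parker, A. G. Dimitrov, and T. Gedeon, IEEE Trans. Inf. Theory **56**, 901 (2010).

[10] T. Lesieur, F. Krzakala, and L. Zdeborová, *Constrained low-rank matrix estimation*, arXiv:1701.00858.

[11] Y. Burda, R. Grosse, and R. Salakhutdinov, *Importance weighted autoencoders*, arXiv:1509.00519.

[12] P. D. Lax, Commun. Pure Appl. Math. **7**, 633 (1954).

[13] H. Whitney, Duke Math. J. **10**, 159 (1943).

---

# Supplemental material

## Smoothness and regularity

**Lemma S1.**

*(i) $\mathcal G$ is smooth on $\mathcal U\times(0,\infty)$. Its $L^2(p)$ gradient is a smooth map into $L^\infty$, and $\mathcal K$ is a smooth family of operators on both $L^\infty$ and $L^2$.*

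*(ii) $\mathcal K=B-T$, where $B$ is multiplication by a bounded symmetric matrix field and $T\succeq0$ is compact on $L^2$.*

*(iii) Let $\mathcal K'=B'-T'$ be the diagonal block of some of the field components, with $B'$ uniformly positive. If $h\in L^2$ and $\mathcal K'h\in L^\infty$, then $h\in L^\infty$.*

*Proof.* Locally in $\mathcal U$, we have $q\le c_1e^{-c_2|z|^2}$, and the $l$th parameter derivative of $q$ is bounded by $c_l(1+|z|)^{2l}q$. The decoder $f_\theta=\langle xq\rangle/\langle q\rangle$ is bounded. By the quotient rule, its $l$th derivative at $z$ is $O((1+|z|)^{2l})$. We may therefore differentiate under the integral to any order, uniformly in $x$.

Because $f_\theta$ is optimal, the gradient at $x$ is $\partial_\vartheta W_x$ at $\vartheta=\theta(x)$, where

$$
W_x(\vartheta)=\mathrm{KL}(\vartheta)+\frac1{2s}\int q(z|\vartheta)\,\|x-f_\theta(z)\|^2dz. \tag{S1}
$$

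It is thus a smooth map into $L^\infty$. Let $S=\partial_\vartheta\ln q$ and $r=x-f_\theta(z)$. The variation of $f_\theta$ along $h$ is $\mathbb E[r\,(S\cdot h)|z]$. Hence $\mathcal K=B-T$ with $B=\partial_\vartheta^2W_x$ and

$$
(Th)(x)=\frac1s\int q(z|x)\,S\;r\cdot\mathbb E[r\,(S\cdot h)|z]\,dz. \tag{S2}
$$

In particular $\langle h,Th\rangle=s^{-1}\mathbb E\|\mathbb E[r(S\cdot h)|z]\|^2\ge0$.

A symmetric operator $E$ bounded on $L^\infty$ has $\|E\|_{2\to2}\le\|E\|_{\infty\to\infty}$, a case of Lax's lemma [12]. Indeed, for bounded $h$ with $\|h\|_2=1$, repeated use of Cauchy–Schwarz gives $\|Eh\|_2^{2^l}\le\|E^{2^l}h\|_2\le\|E\|_{\infty\to\infty}^{2^l}\|h\|_\infty$. Now take roots and let $l\to\infty$. This completes (i).

Let $T_Z$ be Eq. (S2) restricted to $|z|\le Z$. Its kernel is bounded, because $\langle q\rangle$ is bounded below on that ball. So $T_Z$ is compact on $L^2$ and maps $L^2$ into $L^\infty$. The symmetric remainder $E_Z=T-T_Z$ tends to zero in $L^\infty$ operator norm, hence also in $L^2$ operator norm. This proves (ii).

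For (iii), write $h=(B'-E_Z')^{-1}(\mathcal K'h+T_Z'h)$. For large $Z$ the Neumann series for the inverse converges on both spaces. ∎

## Exact free energy of the collapsed sector

Write $\xi=z_C$, let $\varphi$ be its prior density, and define $\ell$ by $q_C(\xi|x)=\varphi(\xi)[1+\ell(x,\xi)]$. Form $R$ and $P$ from an arbitrary $\theta_A$, not necessarily stationary. Since $R1=0$, we have $\mathbb E[r|z_A,\xi]=R\ell/(1+P\ell)$. Pythagoras' theorem then gives

$$
\mathcal G(\theta_A,\theta_C)-\mathcal G(\theta_A,0)=\int\varphi(\xi)\,J\big(\ell(\cdot,\xi)\big)\,d\xi, \tag{S3}
$$

$$
J(h)=\big\langle(1+h)\ln(1+h)-h\big\rangle-\frac1{2s}\mathbb E\frac{\|Rh\|^2}{1+Ph}.
$$

The bounds in Lemma S1 allow Taylor expansion under the integral. We have $J=\frac12\langle h,(I-\mathcal C/s)h\rangle+J_3+J_4+\cdots$, with

$$
J_3=-\frac{\langle h^3\rangle}6+\frac{\mathbb E[\|Rh\|^2Ph]}{2s},\qquad
J_4=\frac{\langle h^4\rangle}{12}-\frac{\mathbb E[\|Rh\|^2(Ph)^2]}{2s}. \tag{S4}
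$$

Let $\Pi$ be the projection in $L^2(\varphi)$ onto the span of all $\xi_c$ and $\xi_c^2-1$. Let $\Pi'$ project onto the orthogonal complement of this span and the constants. Then

$$
\Pi\ell=\sum_c\Big[\mu_c\xi_c+\frac{u_c}2(\xi_c^2-1)\Big],\qquad
\Pi'\ell=\tfrac12\Pi'\big[(\Pi\ell)^2\big]+O(\theta_C^3). \tag{S5}
$$

The first identity is exact by the definition of $u_c$. For the second, note that $\ln(1+\ell)$ lies in the span of $1$, $\xi_c$ and $\xi_c^2-1$, and equals $\Pi\ell$ to first order.

Two consequences follow. First, taking $C=\{c\}$ shows that the gradient in $\theta_c$ vanishes whenever $\theta_c=0$, whatever the other fields are. Second, at $\theta_C=0$ the Hessian is the direct sum of $\mathcal K_A$ and, for each $c$, the blocks $I-\mathcal C/s$ and $\frac12(I-\mathcal C/s)$. This recovers the quadratic theory of Ref. [6].

By Lemma S1, $\mathcal C$ is compact and a marginal $\psi$ is bounded. If $\mathcal K_A\succ0$, then $B_A\succeq\mathcal K_A$ is uniformly positive, so $\mathcal K_A$ is also invertible on $L^\infty$.

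**Proof of Theorem 2(a).** If $s_0<\Lambda_*$, the block $I-\mathcal C/s_0$ has a negative direction, which can be taken bounded by density. If $s_0>\Lambda_*$, the collapsed block is coercive on $L^2$ and invertible on $L^\infty$. The implicit function theorem makes $\theta_C=0$ the only nearby solution of the $\theta_C$ equations. If also $\mathcal K_A\succ0$, the full Hessian stays coercive on a supremum-norm ball, and the minimum is strict. ∎

## Reduction to the soft amplitudes

From now on the background is marginal and $\Lambda_*$ is simple. We use two reductions.

- In the *frozen* reduction only one field $\theta_c$, with $c\in C$, is free. All other fields and $s$ are parameters.
- In the *full* reduction, which requires $\mathcal K_A\succ0$, all fields are free and $s$ is the parameter.

Write each free field of $C$ as $\theta_c=(a_c\psi,b_c\psi)+\eta_c$, with both components of $\eta_c$ orthogonal to $\psi$. In the full reduction, include $\eta_A=\theta_A-\bar\theta_A$ in $\eta$.

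The Hessian in $\eta$ is coercive on $L^2$, and it is invertible on $L^\infty$ by Lemma S1(iii). The $\eta$ equations therefore have a unique small solution $\eta(a,b)$, smooth in the amplitudes and parameters. Let $\Gamma(a,b)$ be the value of $\mathcal G$ there. Coercivity persists on a neighborhood, so

$$
\mathcal G(a,b,\eta)\ge\Gamma(a,b)+c_0\|\eta-\eta(a,b)\|_2^2,\qquad c_0>0. \tag{S6}
$$

Nearby local minima in the free fields thus correspond one-to-one to local minima of $\Gamma$.

The reflection $\mu_c\to-\mu_c$ preserves $\mathcal G$. By uniqueness, $\Gamma$ is even in each $a_c$, and $a_c=0$ implies $\mu_c=0$. If $a_c=b_c=0$, we can set $\theta_c=0$ and solve the remaining $\eta$ equations, and the equations for $\theta_c$ then hold automatically. So $a_c=b_c=0$ implies $\theta_c=0$ and $\partial_{b_c}\Gamma=0$.

By evenness, $\Gamma(a,b)=G(t,b)$ with $t_c=a_c^2$, where $G$ is smooth on $t\ge0$ [13]. Smoothness, jointly with the parameters, follows by iterating $\partial_{t_c}G=\frac12\int_0^1\Gamma_{a_ca_c}(\tau a_c)\,d\tau$. Local minima of $\Gamma$ correspond to local minima of $G$ on $t\ge0$.

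## An exact zero mode

**Lemma S2.** *Suppose $\mu_c\equiv0$ and the gradient of $\mathcal G$ in $\theta_c$ vanishes. Then the $\mu_c$ block $\mathcal K_\mu$ of the Hessian satisfies $\mathcal K_\mu(\sigma_c^2-1)=0$.*

*Proof.* At such a point this block is the same in the coordinates $(\mu_c,u_c)$ and $(\mu_c,\sigma_c^2)$, and we use the latter. A constant shift of $\mu_c$ is absorbed by the decoder and changes only the KL part of the gradient. Hence $\mathcal K_\mu1=1$.

The Gaussian density obeys $\partial_{\mu_c}^2q=2\partial_{\sigma_c^2}q$. Applying this in Eq. (S1) and using $\partial_{\sigma_c^2}W_x=0$ gives

$$
B_{\mu\mu}=1-2\partial_{\sigma_c^2}\mathrm{KL}=\sigma_c^{-2}.
$$

The score for $\mu_c$ is $z_c/\sigma_c^2$. For $h=\sigma_c^2$, the conditional expectation in Eq. (S2) is therefore $z_c\,\mathbb E[r|z]=0$. Thus $\mathcal K_\mu\sigma_c^2=1$ as well, and subtraction proves the claim. ∎

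**Lemma S3.** *In either reduction, if $t_c=0$, $b_c\ne0$ and $G_{b_c}=0$, then $G_{t_c}=0$. Consequently, at a local minimum, $G_{t_c}=G_{b_c}=0$ for every $c$ with $(t_c,b_c)\ne0$.*

*Proof.* The hypotheses of Lemma S2 hold, and $\sigma_c^2\not\equiv1$. By reflection symmetry the $\mu_c$ block decouples from the others, so

$$
2G_{t_c}=\Gamma_{a_ca_c}=\min_{\eta\perp\psi}\langle\psi+\eta,\mathcal K_\mu(\psi+\eta)\rangle.
$$

By coercivity, the null vector $\sigma_c^2-1$ is not orthogonal to $\psi$. A multiple of it therefore has the form $\psi+\eta$. This is the stationary point of the strictly convex minimization, and its value is zero. The last assertion follows, since points with $t_c>0$ are interior. ∎

## Cubic and quartic coefficients

Put $H=\sum_cH_c$ with $H_c=a_c\xi_c+\frac12b_c(\xi_c^2-1)$. Abbreviate $D=\sum_c(w_c^2-a_c^4)$ and $X=w^2-\sum_cw_c^2$. In terms of the Hermite polynomials $\mathrm{He}_l$,

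$$
\Pi'H^2=\sum_c\big[a_cb_c\mathrm{He}_3(\xi_c)+\tfrac14b_c^2\mathrm{He}_4(\xi_c)\big]+2\sum_{c<d}H_cH_d.
$$

Gaussian integration gives

$$
\int\varphi H^2=w,\qquad \int\varphi H^3=\sum_c(3a_c^2b_c+b_c^3),\qquad \int\varphi H^4=3w^2+12D,
$$

$$
\|\Pi'H^2\|^2=6D+2X,\qquad \|\Pi H^2\|^2+\|\Pi'H^2\|^2=2w^2+12D. \tag{S7}
$$

At $s=s_0$, Eq. (S4) gives

$$
J_3(\psi)=-\gamma/6,\qquad \nabla J_3(\psi)=-\zeta/2,\qquad J_4(\psi)=k/12.
$$

The soft directions lie in the kernel of $\mathcal K$, so $\eta(a,b)=O(w)$ at the base parameters. The quadratic part of $J$ does not couple the ranges of $\Pi$ and $\Pi'$. In either reduction, therefore, $\Gamma$ has no quadratic term at the base point, and its cubic term is $J_3(\psi)\int\varphi H^3$, as in Eq. (7).

Now let $\gamma=0$ and use the full reduction. Write $\Pi\ell=\psi H+e$, where $e(x,\xi)$ is the contribution of the $\eta_c$. Give the amplitudes weight one and $\eta$ weight two. By Eqs. (S3)–(S5), the terms of weight four are

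$$
\begin{aligned}
&\int\varphi\Big[\tfrac12\langle e,Me\rangle-\tfrac12H^2\langle\zeta,e\rangle\Big]
+\Big[\tfrac18\langle\psi^2,M\psi^2\rangle-\tfrac14\langle\zeta,\psi^2\rangle\Big]\|\Pi'H^2\|^2\\
&\qquad+\frac k{12}\int\varphi H^4+\frac12\langle\eta_A,\mathcal K_A\eta_A\rangle-\frac w{2s_0}\langle\nabla\Lambda_*,\eta_A\rangle .
\end{aligned}
$$

The last term is the variation of $\frac w2\langle\psi,(I-\mathcal C/s_0)\psi\rangle$ with $\theta_A$, expressed by first-order eigenvalue perturbation theory.

The quartic term of $\Gamma$ is the minimum of this expression over $\eta$. The first integral is minimized by $e=\frac12y\,\Pi H^2$, with value $-\frac m8\|\Pi H^2\|^2$. The coefficient of $\|\Pi'H^2\|^2$ equals $(\Delta-m)/8$. Minimizing also over $\eta_A$ and using Eq. (S7) gives

$$
Q=\frac k{12}(3w^2+12D)-\frac m8(2w^2+12D)+\frac\Delta8(6D+2X)-\frac{\langle\nabla\Lambda_*,\mathcal K_A^{-1}\nabla\Lambda_*\rangle}{8s_0^2}\,w^2 .
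$$

This is $gw^2+\frac\Delta4X+\omega D$, which proves Eq. (8).

To bound $\Delta$, note that $R1=0$ gives $M1=1$ and $\langle\zeta,1\rangle=1-\mathbb E\|\chi\|^2=0$. Hence $\langle y,1\rangle=0$. Cauchy–Schwarz for the nonnegative form $M$ yields

$$
\Delta\ge\frac{\langle\psi^2-y,M1\rangle^2}{\langle1,M1\rangle}=1. \tag{S8}
$$

Since $X\ge0$ and $0\le D\le w^2$, we also have $Q\ge g_*w^2$. Equality holds for a single coordinate with $b=0$ if $\omega>0$, and with $a=0$ if $\omega<0$.

## Classification of the local minima

**Proof of Theorem 2(b).** Proposition 1 shows that $\bar\theta$ is not a local minimum. Fix $c\in C$ and use the frozen reduction. At the base point, $G_{bb}=0$ and $G_{tb}=-\gamma/2$, so the Hessian of $G$ has determinant $-\gamma^2/4<0$. It remains indefinite for all nearby amplitudes and parameters.

A nearby local minimum of $\mathcal G$ with $\theta_c\ne0$ would give a local minimum of $G$ on the half-plane $t\ge0$, with $(t,b)\ne0$. By Lemma S3 it would be a critical point of $G$. Its Hessian would then be nonnegative on a half-plane of directions, and hence on all directions. This is a contradiction. Intersecting the neighborhoods for the finitely many $c$ completes the proof. ∎

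**Proof of Theorem 2(c).** Use the full reduction, and parameterize $s$ by $\delta$. The point $a=b=0$ is the continued background, and it is critical for every $s$. The quadratic part of $\Gamma$ there is $\tilde\delta w/2$, where

$$
\tilde\delta=\min_{\eta\perp\psi}\langle\psi+\eta,(I-\mathcal C(s)/s)(\psi+\eta)\rangle=\delta+O(\delta^2).
$$

The cubic part is $O(|\delta|w^{3/2})$. Taylor's theorem, with weights $2,1,2$ for $t,b,\delta$, gives

$$
\frac{G(\varepsilon^2t,\varepsilon b;\nu\varepsilon^2)-G(0,0;\nu\varepsilon^2)}{\varepsilon^4}=L+O(\varepsilon),\qquad L=\frac\nu2w+Q. \tag{S9}
$$

This holds in $C^2$ with respect to $(t,b)$, uniformly on bounded sets of $(t,b,\nu)$. Here $w_c=t_c+b_c^2/2$, and

$$
L_{t_c}=\pi_c-2\omega t_c,\qquad L_{b_c}=\pi_cb_c,\qquad
\pi_c=\frac\nu2+2gw+\frac\Delta2(w-w_c)+2\omega w_c. \tag{S10}
$$

*Step 1: possible limits.* Take a sequence of local minima with $\theta_C\ne0$ that converges to $(\bar\theta,s_0)$. Vanishing of the radial derivative of $\Gamma$ gives $\delta w(1+o(1))=O(w^2)$. Hence $\nu=\delta/w$ is bounded. Rescale with $\varepsilon^2=w$, and pass to a subsequence converging to a point $(t,b,\nu)$ with $w=1$.

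Let $\mathcal I=\{c:w_c>0\}$ at the limit. By Lemma S3, the gradient of $G$ in the variables of $\mathcal I$ vanishes along the sequence. The Hessian in these variables is thus nonnegative on every direction that does not decrease a vanishing $t_c$. Both properties pass to $L$.

For $c\in\mathcal I$, Eq. (S10) gives $\pi_c=2\omega t_c$ and $\omega t_cb_c=0$. There are two cases.

- If $b_c=0$, then $L_{b_cb_c}=2\omega t_c\ge0$, so $\omega>0$.
- If $t_c=0$, use $(t_c,w_c)$ as local coordinates. Increasing $t_c$ at fixed $w_c$ has second derivative $-2\omega\ge0$, so $\omega<0$.

All members of $\mathcal I$ are therefore of the same type. If there were two, transferring weight between them at fixed $w$ would have second derivative $-\Delta$ in the first case and $4\omega-\Delta$ in the second. Both are negative by Eq. (S8). Hence $\mathcal I=\{c\}$.

Along the corresponding ray, $L=\nu w/2+g_*w^2$. The first- and second-order conditions at $w=1$ give $\nu=-4g_*$ and $g_*\ge0$.

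If $g_*<0$, no such sequence exists. The background is not a local minimum either, because $Q$ takes negative values. This proves the first assertion.

Let $g_*>0$. Step 1 shows that nearby minima with $\theta_C\ne0$ require $\delta<0$. A nearby minimum with $\theta_C=0$ must be the continued background. That state is a local minimum for $\delta>0$ by (a), and for $\delta=0$ because $Q\ge g_*w^2$. It is not one for $\delta<0$.

For $\delta<0$, rescale with $\varepsilon^2=|\delta|/4g_*$, so that $\nu=-4g_*$. By Step 1, every nearby local minimum lies close to a point with one nonzero coordinate $c$. That point has $(t_c,b_c)=(1,0)$ if $\omega>0$, and $(t_c,b_c)=(0,\pm\sqrt2)$ if $\omega<0$.

*Step 2: the other coordinates.* At these points, for $d\ne c$,

$$
L_{t_d}=L_{b_db_d}=\frac\Delta2+2(g-g_*)\ge\frac12 .
$$

On a fixed neighborhood, the rescaled $G$ is therefore strictly increasing in $t_d$ and strictly convex in $b_d$ for small $\varepsilon$. Also $G_{b_d}=0$ when $t_d=b_d=0$. Lowering $t_d$ to zero and then moving $b_d$ to zero strictly decreases $G$, unless both already vanish. The local minima in this neighborhood are thus exactly those of the restriction to the plane of $c$, and they have $\theta_d=0$.

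*Step 3: the remaining plane.* If $\omega>0$, the Hessian of $L$ at $(1,0)$ is $\operatorname{diag}(2g,2\omega)$, which is positive definite. There is exactly one critical point of the rescaled $G$ nearby, at distance $O(\varepsilon)$. It gives the two minima $a_c=\pm\sqrt{t_c}$.

If $\omega<0$, the Hessian at $(0,\pm\sqrt2)$ in the coordinates $(t_c,w_c)$ is $\operatorname{diag}(-2\omega,2g_*)$, again positive definite. Near each of the two points, the restriction of $G$ to $t_c=0$ has exactly one critical point, at rescaled distance $O(\varepsilon)$. By Lemma S3 this is a critical point of $G$ in the plane. Strict convexity makes it the unique local minimum in the half-neighborhood $t_c\ge0$. It has $a_c=0$, and hence $\mu_c\equiv0$.

Finally, $\eta(a,b)=O(\varepsilon^2)$ gives Eq. (6). The value $L=-g_*$ at these points gives the stated free energy. ∎

## Complete collapse and independent factors

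**Proof of Corollary 3.** For $A=\varnothing$ we have $\mathcal C=\sum_\beta\lambda_\beta\psi_\beta\langle\psi_\beta,\cdot\rangle$, $P\psi=0$ and $\|\chi\|=1$. The margin $\delta=1-\lambda_1/s$ has nonzero derivative. Thus $\gamma=\langle\psi^3\rangle$, $k=\kappa+3$ and $\zeta=\psi^2-1$. For $\gamma=0$,

$$
y=\psi^2-1+\sum_{\beta\ge2}\frac{\varrho_\beta c_\beta}{1-\varrho_\beta}\psi_\beta,\qquad
m=\kappa+2+\sum_{\beta\ge2}\frac{\varrho_\beta c_\beta^2}{1-\varrho_\beta},\qquad
\Delta=1+\sum_{\beta\ge2}\frac{\varrho_\beta^2c_\beta^2}{1-\varrho_\beta}.
$$

Substitution in Eq. (5) gives Eq. (9).

For a random training set, the centered data matrix has a density on $\mathbf 1^\perp\otimes\mathbb R^N$. It therefore suffices to prove the last claim for the standard Gaussian measure on that space. There the top singular value is almost surely simple. Its left singular vector $v$ is uniform on the unit sphere of $\mathbf 1^\perp$, up to sign. The skewness is proportional to $\sum_iv_i^3$. With at least three samples this is a nonzero homogeneous polynomial on $\mathbf 1^\perp$, so it vanishes with probability zero. ∎

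For an example with $A\ne\varnothing$, let $x=(x',x_N)$, where $x_N$ is centered, has variance $\lambda$, and is independent of $x'$. Take a background at $s_0=\lambda$ that encodes only $x'$, and suppose its residual operator for the data $x'$ has $\|\mathcal C'\|<\lambda$. With $\psi=x_N/\sqrt\lambda$,

$$
\mathcal C=\mathcal C'\otimes|1\rangle\langle1|+\lambda\,P^\dagger P\otimes|\psi\rangle\langle\psi|.
$$

Because $q>0$, only constants satisfy $\|Ph\|=\|h\|$. So $\Lambda_*=\lambda$ is simple, $P\psi=0$, $\chi$ is the last coordinate vector $e_N$, and $\gamma$ is the skewness of $x_N$.

If $\gamma=0$, then $y=\zeta=\psi^2-1$. Moreover, for any $\theta_A$,

$$
\mathbb E\|R\psi\|^2=\lambda-2\lambda\,\mathbb E(P\psi)^2+\mathbb E\|R\psi-\sqrt\lambda\,e_N\|^2 .
$$

Both corrections are quadratic in $\theta_A-\bar\theta_A$, so $\nabla\Lambda_*=0$ and $\delta'(s_0)=1/\lambda$. When $\mathcal K_A\succ0$, we obtain $g=1/4$ and $\omega=3/4-\kappa/2$, as in the table.

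## Perturbations of the data

**Proof of Proposition 4.** Along the continued background, choose a continuous vector $e(s)\in\mathbb R^N$ orthogonal to the $2|A|$ vectors $\partial_{\theta_A}\!\int qf$ at $x_0$, with $e(s_0)\cdot\int q\chi\ne0$. Let $\tau$ be a two-valued random variable with $\mathbb E\tau=0$ and $\mathbb E\tau^3\ne0$. Replace $x_0$, of mass $p_0$, by $x_0+\epsilon\tau e(s)$, and give both new points the old encoder.

The optimal decoder is unchanged because $\mathbb E\tau=0$. The encoder equations from Eq. (S1) are unchanged by the choice of $e$. So the background remains stationary at $s$.

For a decoder field $F$, the value of $R^\dagger F$ at the new points is its old value plus $\epsilon\tau\,e\cdot\int qF$. Hence $\|R^\dagger F\|^2$ increases by $p_0\epsilon^2\,\mathbb E\tau^2\,(e\cdot\int qF)^2$. The operator $RR^\dagger$, and with it $\Lambda_*$ and $\chi$, is therefore the same for $\tau$ and $-\tau$.

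The top eigenpair is simple and continuous in $(s,\epsilon)$. Since $\delta$ changes sign at $s_0$, for each small $\epsilon$ there is a marginal value $s$ close to $s_0$, common to both choices. At this value $\psi=R^\dagger\chi/\sqrt s$. The second term of Eq. (3) is linear in $\psi$, so it agrees for the two choices. The two invariants thus differ by

$$
2p_0\,\epsilon^3s^{-3/2}\,\mathbb E\tau^3\,\Big(e\cdot\!\int q\chi\Big)^3\ne0,
$$

and at least one of them is nonzero. ∎

**Proof of Proposition 5.** Add $h$ to the parameters of the full reduction, keeping the original $\psi$ and inner product in the definition of $(a,b,\eta)$. Smoothness persists, because $h$ enters only through the factor $1+h$.

The quadratic coefficient $\tilde\delta$ vanishes on the same hypersurface of parameters as $\delta$. The two have the same nonzero $s$ derivative at the base point, so $\tilde\delta=(1+o(1))\delta$. On that hypersurface the reduced manifold is tangent to the perturbed soft modes, so the cubic coefficient is $(1+o(1))\gamma_h$. With $Y=\sum_c(3a_c^2b_c+b_c^3)$, as $(w,\delta,h)\to0$,

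$$
\Gamma(a,b)-\Gamma(0,0)=\frac\delta2w-\frac{\gamma_h}6Y+Q+o\big(|\delta|w+|\gamma_h|w^{3/2}+w^2\big). \tag{S11}
$$

The polynomial part is nonnegative exactly when $\delta\ge\max_{w=1}\gamma_h^2Y^2/72Q$. Put $\alpha_c=b_c^2/2w_c\in[0,1]$. At $w=1$, Cauchy–Schwarz and $g>0$ give

$$
Y^2\le2\sum_cw_c^2\,\alpha_c(3-\alpha_c)^2,\qquad
Q\ge\sum_cw_c^2\big[g+\omega\alpha_c(2-\alpha_c)\big].
$$

Both are equalities for a single coordinate, so the maximum is $\delta_*$. Consequently the polynomial is at least $(\delta-\delta_*)w/2$, with equality at a point where $w$ is of order $\gamma_h^2$.

For $\delta<0$, Theorem 2(a) applies, so let $\delta\ge0$. If $w$ or $\delta$ exceeds a large constant times $\gamma_h^2$, the cubic term is a small fraction of $\delta w+w^2$. Equation (S11) is then nonnegative on a fixed neighborhood. In the remaining region its error is $o(\gamma_h^2w)$ as $h\to0$, which is smaller than $\epsilon\delta_*w/2$. Together with Eq. (S6), this proves both assertions. ∎
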